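# A Sharp Trace Condition for Uniqueness of Viscosity Solutions to Bellman Equations in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we study second-order Bellman equations without unbounded terms on an infinite-dimensional separable Hilbert space. Solutions are bounded and uniformly continuous, and test functions are twice Fréchet differentiable. For a bounded set of constant Hilbert–Schmidt volatilities, we show that viscosity solutions are unique for all bounded running costs if and only if the covariances are relatively compact in the trace norm. For bounded Lipschitz coefficients, the comparison principle holds for all such costs if and only if this condition is met at every point. Sufficiency goes back to Lions, and we prove necessity. Without running costs, the condition remains necessary for constant commuting covariances. Uniqueness also fails if the volatility ranges over the unit ball of bounded operators and the noise has large effective rank, whereas it holds for noise of rank one. The main tool is a martingale inequality for trees with orthogonal edges.

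## 1. Introduction

In this work, we ask when the Cauchy problem

$$
\partial_t u=G(D^2u),\quad u(0)=f,\qquad\text{where}\quad G(X):=\sup_{\sigma\in\Sigma}\Big(\tfrac12\operatorname{tr}(\sigma\sigma^*X)-c(\sigma)\Big),\tag{1.1}
$$

has a unique bounded, uniformly continuous viscosity solution. The state space is an infinite-dimensional separable Hilbert space $H$, the set $\Sigma$ is bounded in the space of Hilbert–Schmidt operators, and $c$ is a bounded running cost.

The question arises from the work of Fuchs and Nendel [6], who obtain viscosity solutions from $K$-convex monotone semigroups. In their example on volatility uncertainty [6, Section 4.2], a $Q$-Brownian motion is multiplied by operators from an arbitrary bounded subset of $L(H)$. Without drift, and up to a change of sign, this is a case of (1.1). Their existence proof needs no compactness, and it leaves open whether the equation identifies the value function.

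The uniqueness theory of Lions [10], developed further in [3, 5, 14], relies on the *trace condition*

$$
m(\Sigma):=\lim_{n\to\infty}\sup_{\sigma\in\Sigma}\operatorname{tr}\big(P_n^\perp\sigma\sigma^*\big)=0,\tag{1.2}
$$

where $P_n^\perp$ removes the first $n$ coordinates in an orthonormal basis. Equivalently, $\{\sigma\sigma^*\mid\sigma\in\Sigma\}$ is relatively compact in the trace norm. Other approaches enlarge the class of test functions. Lions [9] admits functions with only directional second derivatives, and Zhou, Touzi and Zhang [15] add a singular component. Our results do not concern these stronger notions. On $\mathbb R^d$, convex monotone semigroups are determined by their generators on smooth functions under suitable assumptions, cf. [1].

We show that (1.2) is necessary for the usual Fréchet test functions, and therefore also for those of [6].

- Problem (1.1) is uniquely solvable for all bounded running costs and all initial values if and only if $m(\Sigma)=0$ (Theorem 3.1).
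- For bounded Lipschitz coefficients, the comparison principle holds for all bounded running costs if and only if (1.2) holds at every point (Theorem 3.2).
- For $c=0$ and commuting covariances, uniqueness is again equivalent to (1.2).
- For $c=0$ and the unit ball of $L(H)$ in the example of [6], uniqueness fails once $\operatorname{tr}Q/\|Q\|$ exceeds an absolute constant. It holds if $Q$ has rank one, although (1.2) is violated.

Whenever uniqueness fails for (1.1), two different semigroups satisfy the hypotheses of [6] and have the same generator on $\mathrm{UC}_{\rm b}^2(H)$. We claim no priority for the mere existence of an equation on $H$ without comparison. Our contribution is the characterization and the treatment of these natural families. We do not classify all individual sets $\Sigma$ for $c=0$, and we do not treat unbounded drifts.

The proofs use a convex function $w$ built from a tree with mutually orthogonal edges. At every point and every scale, $w$ grows quadratically along a weakly null sequence of directions. A smooth function touching $w$ from above must register this growth. A controlled martingale, however, can realize it only by following a branch, and we show that this requires concentrating its variance in few directions at a time. That Lipschitz functions on $H$ can have second-order behaviour which smooth functions cannot reproduce goes back to Nemirovskii and Semenov [12]. The use of sequential dependence to prevent parallel progress is in the spirit of [11].

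Section 2 contains the setup, the two semigroups, and the martingale inequality. The main theorems are proved in Section 3, and Section 4 discusses three examples.

## 2. Setup and preliminaries

Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space with a fixed orthonormal basis. We write $P_n$ for the projection onto the first $n$ coordinates and $P_n^\perp:=I-P_n$. The operator norm is $\|\cdot\|$, and $L_2(H)$ is the space of Hilbert–Schmidt operators with norm $\|\cdot\|_2$.

For a nonempty bounded set $\Sigma\subset L_2(H)$, let

$$
m_n:=\sup_{\sigma\in\Sigma}\|P_n^\perp\sigma\|_2^2\quad(n\ge0),\qquad N_\Sigma(v):=\sup_{\sigma\in\Sigma}|\sigma^*v|\quad(v\in H).
$$

Besides $m(\Sigma)=\lim_n m_n$, we use the decreasing limits

$$
\theta(\Sigma):=\lim_{n\to\infty}\sup_{\sigma\in\Sigma}\|P_n^\perp\sigma\|^2,\qquad
\beta(\Sigma):=\lim_{d\to\infty}\ \sup_{\dim E=d}\ \min_{v\in E,\,|v|=1}N_\Sigma(v)^2,
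$$

where $E$ ranges over subspaces of $H$. A *running cost* is a bounded function $c$ on the set of actions, normalized by $\inf c=0$. If $c=0$, we write $G_\Sigma$ for $G$.

Let $\mathcal U$ be the space of functions on $[0,\infty)\times H$ that are bounded and uniformly continuous on $[0,T]\times H$ for each $T$. A *test function* is a function $\varphi$ for which $\varphi$, $\partial_t\varphi$ and the Fréchet derivatives $D\varphi$, $D^2\varphi$ are continuous.

**Definition 2.1 (Viscosity solution).** A function $u\in\mathcal U$ is a *subsolution* if $\partial_t\varphi\le G(D^2\varphi)$ at every local maximum $(t,x)$ of $u-\varphi$ with $t>0$, for every test function $\varphi$. *Supersolutions* are defined with minima and the reverse inequality. A *solution* is both.

**Remark 2.2.**

a) For $u\in\mathcal U$, this is equivalent to the $D$-$M$-viscosity notion of [6] with $X=\mathrm{UC}_{\rm b}(H)$, $D=\mathrm{UC}_{\rm b}^2(H)$, and $M$ the Dirac measures. Indeed, a test function of either kind has an expansion at the contact point $(t,x)$ with remainder $o(|s-t|+|y-x|^2)$. As in finite dimensions, it can be replaced by a globally touching function $\rho(s)+\chi(y)$ with $\rho\in {\rm C}^1$ and $\chi\in\mathrm{UC}_{\rm b}^2(H)$. This preserves the time derivative and changes the Hessian by $\pm\varepsilon I$.

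b) We use the following case of [6, Theorem 3.1]. Let $S$ be a monotone semigroup on $\mathrm{UC}_{\rm b}(H)$ with $S(t)0=0$, whose orbits lie in $\mathcal U$ and whose generator equals $G(D^2\cdot)$ on $\mathrm{UC}_{\rm b}^2(H)$. Assume that $S$ is *$K$-convex*, i.e.,
$$S(t)(\lambda f+(1-\lambda)g)\le\lambda S(t)f+(1-\lambda)K(t)g\quad\text{for }\lambda\in[0,1],$$
where $K$ is *strongly right-continuous*, i.e., $K(t_n)g_n\to g$ uniformly whenever $t_n\to0$ and $g_n\to g$ uniformly. Then the orbits of $S$ are solutions.

c) We also use Stegall's principle [13]. If $g$ is continuous and bounded above on a nonempty closed bounded convex subset of a Hilbert space, then $g+\langle p,\cdot\rangle$ attains its maximum there for some arbitrarily small $p$.

The next lemma collects standard consequences of this principle.

**Lemma 2.3.**

(i) *Let $u$ be a subsolution. Let $\varphi$ be a test function that is continuous up to $t=0$ and bounded below on each $[0,T]\times H$. If $\partial_t\varphi\ge G(D^2\varphi)$ and $u(0)\le\varphi(0)$, then $u\le\varphi$.*

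(ii) *A supremum of subsolutions is a subsolution if it lies in $\mathcal U$.*

(iii) *If $u\in\mathcal U$ satisfies the sub- or supersolution condition at all times except $r>0$, then it also does so at $r$.*

*Proof.* (i) Otherwise, $u-\varphi-\eta/(T-t)-\eta(|x|^2+m_0t)$ is positive somewhere in $[0,T)\times H$ for some $T,\eta>0$. After an arbitrarily small linear perturbation $p$, it has an interior local maximum. Since $G(X+2\eta I)\le G(X)+\eta m_0$, this gives $\eta/T^2\le|p|$, a contradiction.

For (ii) and (iii), let $u-\varphi$ have a local maximum at $(t,x)$. Add $|s-t|^2+|y-x|^4$ to $\varphi$, so that maximizing sequences in a small closed ball converge to $(t,x)$. In (ii), apply Stegall's principle to $u_k-\varphi$, where the $u_k$ are members of the family with $u_k(t,x)\to u(t,x)$. In (iii), apply it to $u-\varphi-1/(k(r-s))$ for $s<r$. In both cases, the maximum points converge to $(t,x)$ and the inequality passes to the limit. Supersolutions are treated symmetrically. ∎

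The following estimate is a quantitative form of the partial convolution argument in [10, 3]. For $f\in\mathrm{UC}_{\rm b}(H)$, let
$$\omega_f(\lambda):=\sup_{x,y\in H}\big(|f(x)-f(y)|-\lambda|x-y|^2\big),$$
which tends to $0$ as $\lambda\to\infty$.

**Lemma 2.4.** *Let $u$ be a subsolution and $v$ a supersolution with $u(0)\le f\le v(0)$. Then*
$$u(t)-v(t)\le2\omega_f(\lambda)+2\lambda m(\Sigma)t\quad\text{for all }\lambda>0.$$
*In particular, $u\le v$ if $m(\Sigma)=0$, and $u(t)-v(t)\le2\sqrt{m(\Sigma)t}$ if $f$ is $1$-Lipschitz.*

*Proof.* Fix $x\in H$ and $n\in\mathbb N$. For $y\in P_nH$, let
$$u_n(t,y):=\sup_{z\in P_n^\perp H}\big(u(t,y+z)-\lambda|z-P_n^\perp x|^2\big)-\lambda m_nt.$$
Define $v_n$ from $v$ with an infimum and opposite signs. We have $|G(X\pm2\lambda P_n^\perp)-G(X)|\le\lambda m_n$. Hence, by Stegall's principle as in the previous proof, $u_n$ and $v_n$ are a sub- and a supersolution of the finite-dimensional equation with Hamiltonian $X\mapsto G(P_nXP_n)$. Moreover, $u_n(0)-v_n(0)\le2\omega_f(\lambda)$.

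The finite-dimensional comparison principle [2, Section 8] gives $u_n-v_n\le2\omega_f(\lambda)$. Evaluate at $y=P_nx$ and let $n\to\infty$. For $1$-Lipschitz $f$, use $\omega_f(\lambda)\le1/(4\lambda)$ and optimize. ∎

We now introduce two semigroups. Let $W$ be a cylindrical Wiener process on $H$ with its augmented natural filtration $(\mathcal F_t)$. A *simple control* is an adapted process with finitely many values that is constant between the points of a deterministic grid. For $f\in\mathrm{UC}_{\rm b}(H)$, set

$$
\begin{aligned}
(S(t)f)(x)&:=\sup_{\sigma}\mathbb E\Big[f\Big(x+\int_0^t\sigma_s\,dW_s\Big)-\int_0^tc(\sigma_s)\,ds\Big],\\
(\overline S(t)f)(x)&:=\sup\{u(t,x)\mid u\text{ is a subsolution with }u(0)\le f\},\\
(K(t)f)(x)&:=\inf_{\lambda>0}\Big(\sup_{y\in H}\big(f(y)-\lambda|y-x|^2\big)+\lambda m_0t\Big),
\end{aligned}
$$

where the first supremum is over $\Sigma$-valued simple controls. The second formula is Perron's construction, cf. [7].

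**Lemma 2.5.** *The family $K$ is strongly right-continuous. Both $S$ and $\overline S$ are $K$-convex monotone semigroups on $\mathrm{UC}_{\rm b}(H)$ with generator $G(D^2\cdot)$ on $\mathrm{UC}_{\rm b}^2(H)$. Their orbits are, respectively, the smallest and the largest solution of (1.1).*

*Proof.* The operators $K(t)$ are nonexpansive, and $0\le K(t)f-f\le\omega_f(\lambda)+\lambda m_0t$. This gives the first claim.

The family $S$ is convex, monotone and nonexpansive, and it commutes with translations. It is a semigroup by the dynamic programming principle, cf. [5, Chapter 2] and [4]. Its strong continuity and its generator follow from Itô's isometry and Itô's formula. By Remark 2.2 b), with $S$ as its own bounding family, its orbits are solutions. Together with Lemma 2.3 (i), this gives $S\le\overline S\le K$. In particular, $S$ is $K$-convex.

If $\Sigma_0\subset\Sigma$ is finite, every supersolution of (1.1) is a supersolution of the equation for $\Sigma_0$. Since $m(\Sigma_0)=0$, it dominates the value function for $\Sigma_0$ by Lemma 2.4. The normalization of the cost plays no role here. Taking the supremum over $\Sigma_0$ shows that $S(\cdot)f$ is the smallest solution.

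Subsolutions are preserved under translations and addition of constants. Thus $\overline S(t)$ is monotone and nonexpansive, and it preserves moduli of continuity. Shifting subsolutions in time gives
$$\overline S(t+h)f\le\overline S(t)\overline S(h)f\le\overline S(t)f+\|K(h)f-f\|_\infty.$$
Conversely, let $u$ be a subsolution with $u(0)\le f$, and let $\delta>\|S(h)f-f\|_\infty$. The function equal to $S(s)f$ for $s\le h$ and to $\max\{S(s)f,u(s-h)-\delta\}$ for $s>h$ is a subsolution. Hence $\overline S(t+h)f\ge\overline S(t)f-\delta$.

It follows that $\overline S(\cdot)f\in\mathcal U$, and it is a subsolution by Lemma 2.3 (ii). Concatenating orbits with Lemma 2.3 (iii) gives $\overline S(t)\overline S(h)f\le\overline S(t+h)f$, so $\overline S$ is a semigroup.

For the $K$-convexity of $\overline S$, let $\lambda\in(0,1)$ and let $u$ be a subsolution with $u(0)\le\lambda f+(1-\lambda)g$. Let $\varphi(s,y)=a+\mu(|y-x|^2+m_0s)$ with $\mu>0$ and $\varphi(0)\ge g$. By convexity of $G$,
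$$\max\big\{\lambda^{-1}(u-(1-\lambda)\varphi),\ \inf f\big\}$$
is a subsolution with initial value at most $f$. Hence $u\le\lambda\overline S(\cdot)f+(1-\lambda)\varphi$. Now optimize over $u$ and $\varphi$.

Finally, let $f\in\mathrm{UC}_{\rm b}^2(H)$ and $g:=G(D^2f)$. Lemma 2.3 (i), applied to
$$\varphi(t,y)=f(y)+t\big(g(x)+\omega_g(\lambda)+\lambda|y-x|^2\big)+\tfrac12\lambda m_0t^2,$$
gives $(\overline S(t)f-f)/t\le g+\omega_g(\lambda)+\lambda m_0t/2$. Since $\overline S\ge S$, the generator of $\overline S$ at $f$ is $g$. By Remark 2.2 b), the orbits of $\overline S$ are solutions. They are the largest by definition. ∎

We now turn to the construction that separates $S$ from $\overline S$.

**Definition 2.6 (Orthogonal tree).** An *orthogonal tree* is a countable rooted tree whose edges $e$ carry numbers $r_e>0$ and vectors $\zeta_e\in H$, such that $(\zeta_e)_e$ is orthonormal. A *chain* $C$ is a finite set of consecutive edges on a path leading away from the root. Its vector is $y_C:=\sum_{e\in C}r_e\zeta_e$. We identify each node with the vector of the chain joining it to the root, and write $\mathcal T\ni0$ for the set of nodes. The *potential* of the tree is
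$$w(x):=\sup_{z\in\mathcal T}\big(2\langle x,z\rangle-|z|^2\big).$$

The potential is convex and satisfies $0\le w(x)\le|x|^2$. Only nodes with $|z|\le2|x|$ contribute, so $w$ is $4R$-Lipschitz on the ball of radius $R$. Splitting $|z|^2$ into two halves gives
$$w(x+y)\le\tfrac12w(2x)+2|y|^2.\tag{2.1}$$

We need an inequality of Hardy type.

**Lemma 2.7.** *There is an absolute constant $C_0$ such that every $g\in L^2((0,L);H)$ with mean $\bar g$ satisfies*
$$\int_0^L|g-\bar g|^2\le C_0\iint_{y,\ell>0,\ y+2\ell<L}|g(y+2\ell)-g(y+\ell)|^2\,\frac{d\ell}{\ell}\,dy.$$

*Proof.* With $a=y+\ell$ and $b=y+2\ell$, the double integral equals
$$\mathcal E:=\iint_{a<b<\min\{2a,L\}}\frac{|g(b)-g(a)|^2}{b-a}\,da\,db.$$
For $j\ge0$, let $I_j:=(2^{-j/2-1}L,2^{-j/2}L)$, and let $g_j$ be the mean of $g$ on $I_j$. Then
$$V_j:=\int_{I_j}|g-g_j|^2=\frac1{|I_j|}\iint_{a<b,\ a,b\in I_j}|g(b)-g(a)|^2\,da\,db.$$
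All these pairs occur in $\mathcal E$, and each point lies in at most two of the intervals. So $\sum_jV_j\le2\mathcal E$.

Since $|I_j\cap I_{j+1}|=(\sqrt2-1)|I_j|$, the numbers $d_j:=|I_j|^{1/2}|g_j-g_{j+1}|$ satisfy $d_j^2\le5(V_j+V_{j+1})$. Moreover,
$$|I_j|^{1/2}|g_j-g_0|\le\sum_{i<j}2^{-(j-i)/4}d_i.$$
By Young's convolution inequality, $\sum_j|I_j||g_j-g_0|^2$ is at most an absolute multiple of $\mathcal E$. The claim follows from
$$\int_0^L|g-\bar g|^2\le\int_0^L|g-g_0|^2\le2\sum_j\big(V_j+|I_j||g_j-g_0|^2\big).\qquad∎$$

The following estimate is the key step. Its constant does not depend on the depth, the branching, or the edge lengths of the tree.

**Lemma 2.8 (Martingale inequality for trees).** *There is an absolute constant $C_1\ge1$ with the following property. Let $w$ be the potential of an orthogonal tree and $0<\vartheta\le\tau$. Let $M_t=\int_0^t\sigma_s\,dW_s$, where $\sigma$ is a bounded progressive $L_2(H)$-valued process with*
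$$\sum_e|\sigma_s^*\zeta_e|^2\le\tau\qquad\text{and}\qquad|\sigma_s^*y_C|^2\le\vartheta|y_C|^2\quad\text{for all chains }C.$$
*Then $\mathbb E\,w(M_t)\le C_1\vartheta^{1/4}\tau^{3/4}t$.*

*Proof.* By monotone convergence, we may assume that the tree is finite. Let $Z$ be an $\mathcal F_t$-measurable node at which the supremum defining $w(M_t)$ is attained. For each edge $e$, let
$$p_e(s):=\mathbb P(e\text{ lies between the root and }Z\mid\mathcal F_s).$$
These continuous martingales take values in $[0,1]$ and are nonincreasing along paths leading away from the root. By martingale representation, $dp_e=\langle\eta_e,dW\rangle$ with $H$-valued processes $\eta_e$. Set $V:=\mathbb E|Z|^2=\sum_er_e^2p_e(0)$. Then

$$
\mathbb E\langle M_t,Z\rangle=\mathbb E\int_0^t\sum_er_e\langle\sigma_s^*\zeta_e,\eta_e\rangle\,ds,\qquad
\mathbb E\int_0^t\sum_er_e^2|\eta_e|^2\,ds\le V.\tag{2.2}
$$

We will use the following fact. If $\Delta$ is a continuous martingale in $[0,1]$, $T$ is a stopping time and $h>0$, then
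$$\mathbb E\int_{T\wedge t}^t\mathbf 1_{\{\Delta_s<h\}}\,d\langle\Delta\rangle_s\le2h\,\mathbb E\big[\Delta_T\mathbf 1_{\{T\le t\}}\big].\tag{2.3}$$
This is the Itô–Tanaka form of Itô's formula for the concave ${\rm C}^1$-function that equals $2hx-x^2$ for $x\le h$ and $h^2$ for $x\ge h$.

*Step 1: light edges.* Let $\delta\in(0,1]$. At time $s$, call $e$ *heavy* if $p_e(s)\ge\delta$, and *light* otherwise. By (2.3) with $T=0$,
$$\mathbb E\int_0^t\sum_{e\text{ light}}r_e^2|\eta_e|^2\,ds\le2\delta V.\tag{2.4}$$

*Step 2: heavy edges.* The heavy edges form a rooted subtree. It has at most $1/\delta$ leaves, since different leaves correspond to disjoint events. It therefore splits into at most $1/\delta$ chains. Subdivide these according to the value of $\lfloor p_e/\delta^2\rfloor$. This partitions the heavy edges into at most $\delta^{-3}$ chains, on each of which $p$ oscillates by less than $\delta^2$. There are only finitely many configurations, so the partition $\mathcal C_s$ can be chosen measurably.

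For $C\in\mathcal C_s$, let $\bar\eta_C:=|y_C|^{-2}\sum_{e\in C}r_e^2\eta_e$. We claim that
$$\mathbb E\int_0^t\sum_{C\in\mathcal C_s}\sum_{e\in C}r_e^2|\eta_e-\bar\eta_C|^2\,ds\le2C_0\delta V.\tag{2.5}$$

Replace each edge $e$ by an interval of length $r_e^2$, and let $d\xi$ be the length measure on the resulting metric tree. For $\xi$ in the edge $e$, set $p_\xi:=p_e$ and $\eta_\xi:=\eta_e$. Write $\xi[\ell]$ for the point at distance $\ell$ from $\xi$ towards the root. Beyond the root, set $p:=1$ and $\eta:=0$. Then
$$\Delta^{\xi,\ell}:=p_{\xi[2\ell]}-p_{\xi[\ell]}$$
is a martingale in $[0,1]$. Since $\ell\mapsto p_{\xi[\ell]}(s)$ is nondecreasing, Frullani's integral gives, pathwise and for all $s$,
$$\int_0^\infty\Delta_s^{\xi,\ell}\,\frac{d\ell}{\ell}\le\log2\le1.\tag{2.6}$$

Apply Lemma 2.7 on each chain in $\mathcal C_s$, parametrized from the end farthest from the root. With $T_\xi:=\inf\{s\mid p_\xi(s)\ge\delta\}$, the integrand in (2.5) is at most
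$$C_0\int\mathbf 1_{\{T_\xi\le s\}}\int_0^\infty\mathbf 1_{\{\Delta_s^{\xi,\ell}<\delta^2\}}\,\big|\eta_{\xi[2\ell]}-\eta_{\xi[\ell]}\big|^2\,\frac{d\ell}{\ell}\,d\xi.$$
By (2.3), (2.6) and Doob's inequality, the left-hand side of (2.5) is therefore at most
$$2C_0\delta^2\int\mathbb P(T_\xi\le t)\,d\xi\le2C_0\delta\int p_\xi(0)\,d\xi=2C_0\delta V.$$

*Step 3: conclusion.* In the first integrand of (2.2), write $\eta_e=\bar\eta_C+(\eta_e-\bar\eta_C)$ for $e\in C\in\mathcal C_s$. The chain averages contribute
$$\sum_{C\in\mathcal C_s}\langle\sigma_s^*y_C,\bar\eta_C\rangle\le\sqrt\vartheta\sum_{C\in\mathcal C_s}|y_C||\bar\eta_C|\le\sqrt{\vartheta\delta^{-3}}\Big(\sum_er_e^2|\eta_e|^2\Big)^{1/2}.$$
The remaining terms are estimated by the Cauchy–Schwarz inequality, (2.4) and (2.5). We obtain
$$\mathbb E\langle M_t,Z\rangle\le\gamma\sqrt{tV}\qquad\text{with}\quad\gamma:=\sqrt{\vartheta\delta^{-3}}+\sqrt{2(1+C_0)\tau\delta}.$$
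Hence $\mathbb E\,w(M_t)=2\mathbb E\langle M_t,Z\rangle-V\le\gamma^2t$. Choose $\delta=(\vartheta/\tau)^{1/4}$. ∎

It remains to find suitable edges. A *block* is a nonempty finite orthonormal set of vectors, each having finitely many nonzero coordinates.

**Lemma 2.9.** *Assume that $m:=m(\Sigma)>0$.*

(i) *There are pairwise orthogonal blocks $F_j\subset P_j^\perp H$, $j\in\mathbb N$, such that every bounded operator $Y\ge0$ satisfies*
$$G_\Sigma(Y)\ge\frac m2\limsup_{j\to\infty}\ \min_{\zeta\in F_j}\langle Y\zeta,\zeta\rangle.\tag{2.7}$$

(ii) *Given a bounded set $\Gamma\subset L_2(H)$ with $\beta(\Gamma)=0$, one can also achieve $N_\Gamma\le2^{-j}$ on $F_j$.*

(iii) *There is a countable set $\Sigma'\subset\Sigma$ with $m(\Sigma')=m$ and $\beta(\Sigma')=0$.*

*Proof.* Choose $\sigma_k\in\Sigma$ with $\|P_k^\perp\sigma_k\|_2^2\to m$, and $l_k>k$ with $\|P_{l_k}^\perp\sigma_k\|_2\to0$. Set
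$$\Pi_k:=P_{l_k}-P_k,\qquad R_k:=\Pi_k\sigma_k\sigma_k^*\Pi_k,$$
so that $\operatorname{tr}R_k\to m$. Restrict $k$ to an infinite set along which $R_k\ne0$ and the $\Pi_k$ are pairwise orthogonal. For $k>n$,
$$\sigma_k=P_n\sigma_k+\Pi_k\sigma_k+\rho_{n,k},\qquad\|\rho_{n,k}\|_2^2\le m_n-\operatorname{tr}R_k.\tag{2.8}$$
For $Y\ge0$, we have
$$\|Y^{1/2}(P_n+\Pi_k)\sigma_k\|_2^2\ge\operatorname{tr}(YR_k)-2m_0\|\Pi_kYP_n\|,$$
and $\|\Pi_kYP_n\|\to0$ as $k\to\infty$. Letting first $k\to\infty$ and then $n\to\infty$, (2.8) yields
$$\limsup_{k\to\infty}\operatorname{tr}(YR_k)\le2G_\Sigma(Y).\tag{2.9}$$

For (ii), fix $j$ and choose $d$ such that every $d$-dimensional subspace contains a unit vector with $N_\Gamma\le2^{-j}$. For (i) alone, take $d=1$ and omit this constraint. Let $\bar R_j$ be the average of $jd$ previously unused operators $R_k$ with $k\ge j$. Its positive eigenvalues $\lambda_1\ge\dots\ge\lambda_q$ satisfy $\lambda_1\le m_0/(jd)$, and $q\ge d$.

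For $i=1,\dots,q-d+1$, choose a unit vector $\zeta_i$ in the span of the first $i+d-1$ eigenvectors, orthogonal to $\zeta_1,\dots,\zeta_{i-1}$ and with $N_\Gamma(\zeta_i)\le2^{-j}$. Let $F_j$ consist of these vectors. The projection onto the first $l$ eigenvectors dominates $\sum_{i\le l-d+1}\zeta_i\otimes\zeta_i$. Summation by parts gives
$$\bar R_j\ge\sum_i\lambda_{i+d-1}\,\zeta_i\otimes\zeta_i,\qquad\sum_i\lambda_{i+d-1}\ge\operatorname{tr}\bar R_j-\frac{m_0}j.$$
Since (2.9) also holds for the averages $\bar R_j$, we obtain (2.7).

For (iii), we first note that, for any orthonormal family $(g_i)$, every $d$-dimensional subspace $E$ contains a unit vector $v$ with
$$\sup_i|\langle v,g_i\rangle|\le(3/d)^{1/4}.\tag{2.10}$$
Indeed, the mean of $\sum_i\langle v,g_i\rangle^4$ over the unit sphere of $E$ is $\frac3{d(d+2)}\sum_i|P_Eg_i|^4\le3/d$.

Let $\Sigma'$ consist of the $\sigma_k$. Clearly $m(\Sigma')=m$. Let $(g_i)$ be a common orthonormal eigenbasis of the $R_k$, and let $\varepsilon>0$. By (2.8), there is an $n$ such that $k>n$ and $\|\rho_{n,k}\|\le\varepsilon$ for all but finitely many $k$. Choose $n'\ge n$ with $\|P_{n'}^\perp\sigma_k\|\le\varepsilon$ for the remaining $k$. For unit vectors $v\in P_{n'}^\perp H$, we then have
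$$N_{\Sigma'}(v)\le\varepsilon+\sup_k\langle R_kv,v\rangle^{1/2}\le\varepsilon+\sqrt{m_0}\,\sup_i|\langle v,g_i\rangle|.$$
By (2.10), $\beta(\Sigma')\le\varepsilon^2$. ∎

**Lemma 2.10.** *Let $(F_j)_{j\in J}$ be pairwise orthogonal blocks, where $J\subset\mathbb N$ is a disjoint union of at most countably many infinite sets $J_i$. Then there is an orthogonal tree with directions in $\bigcup_jF_j$ such that the following hold.*

(i) *Every chain uses at most one vector from each block.*

(ii) *If $\chi\in {\rm C}^2(H)$ and $w-\chi$ has a local maximum at $x$, then $Y:=D^2\chi(x)\ge0$ and*
$$\limsup_{J_i\ni j\to\infty}\ \min_{\zeta\in F_j}\langle Y\zeta,\zeta\rangle\ge2\quad\text{for every }i.$$

*Proof.* We construct the tree generation by generation. To each node $z$ and each rational $r>0$, assign a set $J(z,r)\subset J$ that meets every $J_i$ in an infinite set. These sets can be taken pairwise disjoint by reserving countably many for each generation. The children of $z$ are the vectors $z+r\zeta$ with $\zeta\in F_j$ and $j\in J(z,r)$. Then (i) holds.

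In (ii), $Y\ge0$ because $w$ is convex. Fix $r$ and a node $z$ with $2\langle x,z\rangle-|z|^2\ge w(x)-r^3$. For each child $z+r\zeta$, we have $\zeta\perp z$, and hence
$$w(x+r\zeta)\ge2\langle x+r\zeta,z+r\zeta\rangle-|z|^2-r^2\ge w(x)+2r\langle x,\zeta\rangle+r^2-r^3.$$
On the other hand, uniformly in unit vectors $\zeta$,
$$w(x+r\zeta)\le w(x)+r\langle D\chi(x),\zeta\rangle+\tfrac12r^2\langle Y\zeta,\zeta\rangle+o(r^2).$$
Let $j\to\infty$ in $J(z,r)\cap J_i$. The terms linear in $\zeta$ vanish by Bessel's inequality. Then divide by $r^2$ and let $r\to0$. ∎

## 3. Main results

We first treat constant coefficients.

**Theorem 3.1.** *There is an absolute constant $\kappa>0$ such that the following holds for every nonempty bounded set $\Sigma\subset L_2(H)$.*

a) *The following statements are equivalent.*

- (i) *$m(\Sigma)=0$.*
- (ii) *For every running cost and every $f\in\mathrm{UC}_{\rm b}(H)$, problem (1.1) has exactly one solution.*
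- (iii) *For every nonempty $\Sigma'\subset\Sigma$ and every bounded Lipschitz function $f$, the problem $\partial_tu=G_{\Sigma'}(D^2u)$, $u(0)=f$, has exactly one solution.*

b) *Let $c=0$ and $m:=m(\Sigma)>0$. Assume that $\beta(\Sigma)=0$ or $\theta(\Sigma)\le\kappa m$. Then, for every $t>0$, there is a bounded $1$-Lipschitz function $f$ with*
$$\frac{\sqrt{mt}}{120}\le(\overline S(t)f)(0)-(S(t)f)(0)\le2\sqrt{mt}.$$
*Every number between $(S(t)f)(0)$ and $(\overline S(t)f)(0)$ is the value at $(t,0)$ of a solution of (1.1).*

*Proof.* We start with b) and set $\kappa:=(16C_1)^{-4}$.

*Step 1: the tree.* Let $\tau:=2m$ and $\vartheta:=2\kappa m$. Take the blocks from Lemma 2.9, using part (ii) with $\Gamma=\Sigma$ if $\beta(\Sigma)=0$. Let $n$ be so large that $m_n\le\tau$, and apply Lemma 2.10 to $(F_j)_{j\ge n}$. The resulting tree lies in $P_n^\perp H$.

For large $n$, every chain satisfies $N_\Sigma(y_C)^2\le\vartheta|y_C|^2$. If $\theta(\Sigma)\le\kappa m$, this follows from $y_C\in P_n^\perp H$. If $\beta(\Sigma)=0$, it follows from Lemma 2.10 (i), which gives
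$$N_\Sigma(y_C)\le\sum_{e\in C}r_eN_\Sigma(\zeta_e)\le2^{1-n}|y_C|.\tag{3.1}$$
By Lemma 2.8, every martingale $M=\int\sigma\,dW$ with a $(\Sigma\cup\{0\})$-valued simple control satisfies
$$\mathbb E\,w(aM_t)\le\frac{a^2mt}8\quad\text{for all }a>0.\tag{3.2}$$
By Lemma 2.10 (ii) and (2.7),
$$G_\Sigma(D^2\chi(x))\ge m\quad\text{whenever }w-\chi\text{ has a local maximum at }x.\tag{3.3}$$

*Step 2: a bounded subsolution.* Writing $y:=P_n^\perp x$, let
$$\psi(s,x):=|y|^4+6\tau s|y|^2+3\tau^2s^2.$$
Then $G_\Sigma(D^2\psi)\le6\tau|y|^2+6\tau^2s=\partial_s\psi$. With $\varepsilon:=1/(24mt)$, define
$$U(s,x):=\big(w(x)+ms-\varepsilon\psi(s,x)\big)^+.$$
This function depends only on $(s,y)$ and vanishes outside a bounded set of these variables. Hence $U\in\mathcal U$.

Let $U-\varphi$ have a local maximum at $(s,x)$ with $s>0$. If $U(s,x)=0$, then $\varphi$ has a local minimum there, so $\partial_s\varphi=0\le G_\Sigma(D^2\varphi)$. Otherwise, (3.3) and the sublinearity of $G_\Sigma$ give
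$$\partial_s\varphi=m-\varepsilon\partial_s\psi\le G_\Sigma(D^2\varphi+\varepsilon D^2\psi)-\varepsilon G_\Sigma(D^2\psi)\le G_\Sigma(D^2\varphi).$$
Thus $U$ is a subsolution.

*Step 3: the gap.* Let $f_0:=U(0)$, so that $f_0\le w$. By Step 2 and (3.2),
$$(\overline S(t)f_0)(0)\ge U(t,0)=\frac{mt}2,\qquad(S(t)f_0)(0)\le\frac{mt}8.$$
The function $f_0$ vanishes for $|y|\ge\varepsilon^{-1/2}$, so its Lipschitz constant is at most $8\varepsilon^{-1/2}\le40\sqrt{mt}$. Both semigroups are positively homogeneous. Hence $f:=f_0/(40\sqrt{mt})$ satisfies the lower bound in b). The upper bound is Lemma 2.4.

For $r\in[0,t]$, let $u_r(s):=\overline S(s)f$ if $s\le r$ and $u_r(s):=S(s-r)\overline S(r)f$ if $s>r$. By Lemmas 2.3 (iii) and 2.5, each $u_r$ is a solution. Since $r\mapsto u_r(t,0)$ is continuous, b) follows.

*Step 4: proof of a).* By Lemmas 2.4 and 2.5, (i) implies (ii) and (iii). Assume now that $m:=m(\Sigma)>0$, and let $\Sigma'$ be as in Lemma 2.9 (iii). Part b), applied to $\Sigma'$, shows that (iii) fails.

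To disprove (ii), let $w$, $U$ and $f_0$ be constructed as above for $\Sigma'$. Set $c:=2m_0\mathbf 1_{\Sigma\setminus\Sigma'}$, where $m_0$ refers to $\Sigma$. Then $G\ge G_{\Sigma'}$, so $U$ is a subsolution of (1.1). Given a simple control, split $M=M'+M''$ according to whether $\sigma_s\in\Sigma'$ or not. Itô's isometry gives $2\mathbb E|M_t''|^2\le\mathbb E\int_0^tc(\sigma_s)\,ds$. By (2.1) and (3.2),
$$\mathbb E\Big[f_0(M_t)-\int_0^tc(\sigma_s)\,ds\Big]\le\tfrac12\mathbb E\,w(2M_t')\le\frac{mt}4<U(t,0).$$
So $S(\cdot)f_0$ and $\overline S(\cdot)f_0$ are different solutions. ∎

The construction is local, and it extends to state-dependent coefficients. Let $A$ be a nonempty set. Let $b\colon H\times A\to H$ and $\sigma\colon H\times A\to L_2(H)$ be bounded and Lipschitz in $x$, uniformly in $a$. For a running cost $c$ on $A$, consider

$$
\partial_tu=\sup_{a\in A}\Big(\langle b(x,a),Du\rangle+\tfrac12\operatorname{tr}\big(\sigma\sigma^*(x,a)D^2u\big)-c(a)\Big).\tag{3.4}
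$$

Sub- and supersolutions are defined as in Definition 2.1. The *comparison principle* means that $u(0)\le v(0)$ implies $u\le v$ for every subsolution $u$ and every supersolution $v$.

**Theorem 3.2.** *Under these assumptions, the comparison principle for (3.4) holds for every running cost if and only if $m(\sigma(x,A))=0$ for every $x\in H$.*

*Proof.* The "if" part is the known comparison theorem for bounded uniformly continuous sub- and supersolutions under the pointwise trace condition, see [10] and [5, Chapter 3].

For the converse, we may assume after a translation that $m:=m(\sigma(0,A))>0$. By Lemma 2.9 (iii), there is a set $A'\subset A$ such that $\Gamma:=\sigma(0,A')$ satisfies $m(\Gamma)=m$ and $\beta(\Gamma)=0$. By Lipschitz continuity, $m(\sigma(x,A'))\ge m/2$ on a ball $B$ around $0$. Let $(x_i)$ be dense in $B$, and let $\tau:=\sup_{x,a}\|\sigma(x,a)\|_2^2$.

For each $i$, apply Lemma 2.9 (i) and (ii) to $\sigma(x_i,A')$ and $\Gamma$, which gives blocks $F_j^i$. These have finite coordinate support and lie in $P_j^\perp H$. So, given $n$, a diagonal selection yields disjoint infinite sets $J_i\subset\{n,n+1,\dots\}$ such that all blocks $F_j^i$ with $j\in J_i$ are pairwise orthogonal. Let $w$ be the potential from Lemma 2.10. Every Hessian $Y$ of a ${\rm C}^2$-function touching $w$ from above satisfies
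$$G_{\sigma(x,A')}(Y)\ge m/2\quad\text{for all }x\in B.\tag{3.5}$$
This holds for $x=x_i$ by (2.7), and for all $x\in B$ by continuity. By (3.1) for $\Gamma$ and Lemma 2.8, we can fix $n$ so large that
$$\mathbb E\,w(2M_t')\le mt/16\tag{3.6}$$
for all $t>0$ and all martingales $M'$ with $(\Gamma\cup\{0\})$-valued simple controls.

Let $c:=4\tau\mathbf 1_{A\setminus A'}$. For $t>0$, set $\varepsilon:=m/(24\tau^2t)$ and
$$U(s,x):=\Big(w(x)+\tfrac14ms-\varepsilon\big(|x|^4+6\tau s|x|^2+3\tau^2s^2\big)\Big)^+.$$
Then $U(t,0)=mt/8$. Below, $C$ denotes constants independent of $t\in(0,1]$.

On $\{U>0\}$, we have $|x|^2+s\le Ct$. So a test function touching $U$ from above there satisfies $|D\varphi|\le C\sqrt t$. For small $t$, the contact point lies in $B$, and $\langle b(x,a),D\varphi\rangle\ge-m/4$ for all $a$. Using (3.5), the computation in Step 2 of the previous proof shows that $U$ is a subsolution of (3.4).

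Let $v$ be the value function, over simple controls $\alpha$, for the terminal payoff $U(0)$, the running cost $c$, and the dynamics
$$dX_s=b(X_s,\alpha_s)\,ds+\sigma(X_s,\alpha_s)\,dW_s.$$
Standard estimates give $v\in\mathcal U$. The dynamic programming principle and Itô's formula for constant controls show that $v$ is a supersolution, cf. [5].

For $X_0=0$, let $M_t':=\int_0^t\mathbf 1_{A'}(\alpha_s)\sigma(0,\alpha_s)\,dW_s$. Since $\mathbb E|X_s|^2\le Cs$,
$$2\mathbb E|X_t-M_t'|^2\le\mathbb E\int_0^tc(\alpha_s)\,ds+Ct^2.$$
Now (2.1) and (3.6) give $v(t,0)\le mt/32+Ct^2$. For small $t$, this is less than $U(t,0)$, although $v(0)=U(0)$. ∎

## 4. Examples

In this section, $c=0$. Sections 4.1 and 4.2 apply Theorem 3.1 to specific volatility sets. The rank-one case in Section 4.2 and the example in Section 4.3 show that both uniqueness and non-uniqueness occur when $\theta(\Sigma)=m(\Sigma)>0$.

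### 4.1. Commuting covariances

Assume that the operators $\sigma\sigma^*$, $\sigma\in\Sigma$, commute. They have a common orthonormal eigenbasis $(g_i)$, and $N_\Sigma(v)^2\le m_0\sup_i\langle v,g_i\rangle^2$. By (2.10), $\beta(\Sigma)=0$. Theorem 3.1 therefore gives a complete answer.

**Corollary 4.1.** *For bounded $\Sigma$ with commuting covariances and $c=0$, problem (1.1) is uniquely solvable for all $f\in\mathrm{UC}_{\rm b}(H)$ if and only if $m(\Sigma)=0$.*

For instance, the equation $\partial_tu=\frac12\sup_{n\in\mathbb N}\partial_n^2u$ on $\ell^2$ has a continuum of solutions for some bounded Lipschitz initial value.

### 4.2. Volatility uncertainty for a $Q$-Brownian motion

Let $Q\ne0$ be a positive trace class operator and
$$\Sigma_Q:=\{TQ^{1/2}\mid T\in L(H),\ \|T\|\le1\}.$$
After replacing $u$ by $-u$, this is the model of [6, Section 4.2] without drift, with the unit ball as uncertainty set. Taking for $T$ an isometry into $P_n^\perp H$ shows that $m(\Sigma_Q)=\operatorname{tr}Q$ and $\theta(\Sigma_Q)=\|Q\|$.

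**Proposition 4.2.** *Let $\Sigma=\Sigma_Q$ and $c=0$.*

(i) *If $\|Q\|\le\kappa\operatorname{tr}Q$, then (1.1) has a continuum of solutions for some bounded Lipschitz $f$.*

(ii) *If $Q$ has rank one, then the comparison principle holds.*

For a projection $Q$ of rank $k$, the Hamiltonian is half the sum of the positive parts of the $k$ largest min-max values of $D^2u$. So this equation has unique solutions for $k=1$, but not for $k\ge1/\kappa$. We do not decide the intermediate ranks.

*Proof.* Part (i) is Theorem 3.1 b). In (ii), rescale time so that $G(X)=\frac12\sup_{|e|\le1}\langle Xe,e\rangle$. Let $u$ be a subsolution and $v$ a supersolution with $u(0)\le v(0)$, and suppose that $u>v$ somewhere in $[0,T)\times H$.

Choose $\eta>0$ small, set $\gamma:=\eta/(4T^2)$, and then choose $\varepsilon>0$ small. By Stegall's principle in $x$, there is a small $p\in H$ such that
$$u(t,x)-v(s,x)-\frac{|t-s|^2}\varepsilon-\frac\eta{T-t}-\gamma|x|^2-\langle p,x\rangle$$
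attains a positive maximum over $[0,T)\times[0,T+1]\times H$ at an interior point $(t_0,s_0,x_0)$. Let $a:=2(t_0-s_0)/\varepsilon$ and
$$g(x):=\min_{s\in[0,T+1]}\Big(v(s,x)-a(s-s_0)+\tfrac3\varepsilon|s-s_0|^2\Big).$$
Expanding $|t-s|^2$ around $(t_0,s_0)$ shows that $s_0$ is the unique minimizer for $x=x_0$, and that
$$u(t,x)-g(x)-a(t-t_0)-\tfrac2\varepsilon|t-t_0|^2-\frac\eta{T-t}-\gamma|x|^2-\langle p,x\rangle\tag{4.1}$$
is maximal at $(t_0,x_0)$.

For $x$ in a small open ball $O$ around $x_0$, all minimizers $s$ are interior and satisfy $6|s-s_0|/\varepsilon\le\gamma$. Hence $G(D^2\chi)\le a+\gamma$ whenever $\chi$ touches $g$ from below in $O$. Such a $\chi$ exists by Stegall's principle, so $a+\gamma\ge0$. Moreover, every ${\rm C}^2$-function touching $h:=g-(a+\gamma)|\cdot|^2$ from below in $O$ has a nonpositive Hessian.

We claim that $h$ is concave on $O$. Otherwise, there are a segment in $O$, an affine function $q$ and $\delta>0$ such that $h-q-\delta|\cdot|^2$ is smaller at an interior point of the segment than at both endpoints. Add a large multiple of the squared distance to the line through the segment, and apply Stegall's principle on a thin closed cylinder around the segment. This produces a function touching $h$ from below with second derivative $2\delta$ along the line, a contradiction.

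Thus $h$ has a supporting affine function at $x_0$. By (4.1), $u$ is then touched from above at $(t_0,x_0)$ by a test function with Hessian $2(a+2\gamma)I$ and time derivative at least $a+4\gamma$. The subsolution property gives $a+4\gamma\le a+2\gamma$, which is impossible. ∎

### 4.3. Controlled common noise

Let $H=L^2(0,1)$ and
$$G(X)=\tfrac12\sup\{\langle Xa,a\rangle\mid a\in H,\ |a(r)|=1\text{ for a.e. }r\}.$$
This is the Hilbert space lift of a mean field control problem in which each particle chooses the sign of its exposure to a common Brownian motion, cf. [15] for such problems. The Rademacher functions show that $\theta(\Sigma)=m(\Sigma)=1$ and, by Khintchine's inequality, that $\beta(\Sigma)>0$. So Theorem 3.1 b) does not apply. Uniqueness nevertheless fails, even among law-invariant functions.

Let $g$ be continuous on $[0,\infty)\times\mathbb R$, periodic in space, and of class ${\rm C}^{1,2}$ for $t>0$, with
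$$g_{xx}\le2g_t\le(g_{xx})^+.\tag{4.2}$$
We show that $u(t,\xi):=\int_0^1g(t,\xi(r))\,dr$ is a solution. If a test function $\varphi$ touches $u$ at $(t,\xi)$, then $\partial_t\varphi=\int g_t(t,\xi)$ and $D\varphi=g_x(t,\xi)$. Write $Y:=D^2\varphi(t,\xi)$.

If $\varphi$ touches from below, then $\langle Ya,a\rangle\le\int g_{xx}(t,\xi)\le2\partial_t\varphi$ for all admissible $a$. This is the supersolution inequality.

If $\varphi$ touches from above, then $\langle Y\mathbf 1_E,\mathbf 1_E\rangle\ge\int_Eg_{xx}(t,\xi)$ for all measurable sets $E$. Moreover, for fixed $R>0$, the increment $R\mathbf 1_E$ gives
$$\tfrac12R^2\langle Y\mathbf 1_E,\mathbf 1_E\rangle\ge-\big(2\|g(t)\|_\infty+R\|g_x(t)\|_\infty\big)|E|-o(|E|)\quad\text{as }|E|\to0.$$
So, for every $\varepsilon>0$, we have $\langle Y\mathbf 1_E,\mathbf 1_E\rangle\ge-\varepsilon|E|$ whenever $|E|$ is small. Partition $(0,1)$ into finitely many small sets $E_i$ on which $g_{xx}(t,\xi)$ does not change sign. Averaging over all signs in $a=\sum_i\pm\mathbf 1_{E_i}$ yields
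$$2G(Y)\ge\sum_i\langle Y\mathbf 1_{E_i},\mathbf 1_{E_i}\rangle\ge\int_0^1\big(g_{xx}(t,\xi)\big)^+-\varepsilon\ge2\partial_t\varphi-\varepsilon.$$
Letting $\varepsilon\to0$ gives the subsolution inequality.

Condition (4.2) holds for $e^{-t/2}\cos x$. It also holds for the periodic solution of $2g_t=\max\{g_{xx},\frac12g_{xx}\}$ with $g(0,x)=\cos x$, which is classical for $t>0$ by the regularity theory for convex uniformly parabolic equations [8]. The first function does not solve the second equation. We thus obtain two different law-invariant solutions with initial value $\xi\mapsto\int_0^1\cos\xi(r)\,dr$.

## References

[1] J. Blessing, R. Denk, M. Kupper, and M. Nendel, "Convex monotone semigroups and their generators with respect to Γ-convergence," arXiv:2202.08653.

[2] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

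[3] M. G. Crandall, M. Kocan, and A. Święch, "On partial sup-convolutions, a lemma of P.-L. Lions and viscosity solutions in Hilbert spaces," *Adv. Math. Sci. Appl.*, vol. 3, 1993/94.

[4] R. Denk, M. Kupper, and M. Nendel, "A semigroup approach to nonlinear Lévy processes," *Stochastic Process. Appl.*, vol. 130, 2020.

[5] G. Fabbri, F. Gozzi, and A. Święch, *Stochastic Optimal Control in Infinite Dimension*. Springer, 2017.

[6] F. Fuchs and M. Nendel, "Existence of viscosity solutions to abstract Cauchy problems via nonlinear semigroups," arXiv preprint, 2025.

[7] H. Ishii, "Perron's method for Hamilton–Jacobi equations," *Duke Math. J.*, vol. 55, 1987.

[8] N. V. Krylov, *Nonlinear Elliptic and Parabolic Equations of the Second Order*. Reidel, 1987.

[9] P.-L. Lions, "Viscosity solutions of fully nonlinear second-order equations and optimal stochastic control in infinite dimensions. I. The case of bounded stochastic evolutions," *Acta Math.*, vol. 161, 1988.

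[10] P.-L. Lions, "Viscosity solutions of fully nonlinear second-order equations and optimal stochastic control in infinite dimensions. III. Uniqueness of viscosity solutions for general second-order equations," *J. Funct. Anal.*, vol. 86, 1989.

[11] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, 1994.

[12] A. S. Nemirovskii and S. M. Semenov, "On polynomial approximation of functions on Hilbert space," *Math. USSR-Sb.*, vol. 21, 1973.

[13] C. Stegall, "Optimization of functions on certain subsets of Banach spaces," *Math. Ann.*, vol. 236, 1978.

[14] A. Święch, "'Unbounded' second order partial differential equations in infinite-dimensional Hilbert spaces," *Comm. Partial Differential Equations*, vol. 19, 1994.

[15] J. Zhou, N. Touzi, and J. Zhang, "Viscosity solutions for HJB equations on the process space," arXiv:2401.04920.
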